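# A Gain Margin Approach to the Number of States Required for Accelerated Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The heavy ball method improves on the gradient method in $\mathbf R^n$ at the price of storing $2n$ numbers instead of $n$. We determine, up to absolute constants, the best convergence rate of a fixed-parameter first order method which stores $N$ numbers, for every $N\ge n$ and arbitrary matrix bounds on the Hessian. Under the usual scalar bounds, a method with $2n-1$ states is at most six times as fast as the gradient method. Under matrix bounds, well conditioned coordinates can carry the momentum of ill conditioned ones, and full acceleration may require no additional state.

## 1 Introduction

A first order method for the problem
$$\min_{x\in\mathbf R^n} f(x)\tag{1}$$
passes a number of scalars, its states, from one iteration to the next. The gradient method has $n$ states. Polyak's heavy ball method [12],
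$$x_{t+1}=x_t-\alpha\nabla f(x_t)+\beta(x_t-x_{t-1}),\tag{2}$$
has $2n$. For quadratic functions whose Hessian $\Delta$ satisfies
$$mI\le\Delta\le LI,\qquad 0<m<L,\tag{3}$$
the optimally tuned methods have the worst-case root-convergence factors
$$\rho_{\rm g}\triangleq\frac{\kappa-1}{\kappa+1}\quad\text{and}\quad\rho^*\triangleq\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \kappa\triangleq\frac Lm,\tag{4}$$
respectively.

Ugrinovskii, Petersen and Shames [14] used the gain margin theory of [7] to prove that no fixed-parameter method with scalar coefficients improves on $\rho^*$, however many past iterates it keeps. Wu, Chen, Jovanović and Georgiou [17] extended this conclusion to periodic coefficients. Like the oracle lower bounds in [3, 11], these results do not restrict memory. They show that additional states do not help, but not whether all $2n$ are needed.

Arjevani, Shalev-Shwartz and Shamir [2] obtained the lower bound $(\kappa^{1/p}-1)/(\kappa^{1/p}+1)$ for a class of stationary $p$-step methods; see also [15] for recent work on limited-memory methods. The bound of [2] separates one stored vector from two. It does not cover the range in between, which contains, for example, methods that store a linear sketch of the momentum. The formal substitution $p=N/n$ suggests that acceleration might build up gradually as the number of states $N$ grows from $n$ to $2n$. To our knowledge, this range has not been studied.

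This paper considers all methods of the form
$$\xi_{t+1}=A\xi_t+B\nabla f(x_t),\qquad x_t=C\xi_t,\qquad \xi_t\in\mathbf R^N,\tag{5}$$
where $A$, $B$, $C$ are constant real matrices; cf. [9]. No Kronecker structure is imposed, so a method may precondition, mix coordinates and share states between them. As in [4], we also replace (3) by matrix bounds
$$\Delta_-\le\Delta\le\Delta_+,\qquad 0<\Delta_-\le\Delta_+ .\tag{6}$$
Let $\kappa_1\ge\dots\ge\kappa_n\ge1$ be the eigenvalues of $\Delta_-^{-1}\Delta_+$, and set $\kappa_i=1$ for $i>n$.

Our main result, Theorem 1, states that the best root-convergence factor attainable with $N$ states is $1-\Theta(1/K_N)$, where
$$K_N\triangleq\max_{1\le i\le N}\sqrt{\kappa_i\,\kappa_{N+1-i}}\tag{7}$$
and the implied constants are absolute. Thus each additional state acts as a coordinate with condition number one. The $N$ coordinates are paired, worst with best, and the largest geometric mean of a pair sets the rate.

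The formula has two contrasting consequences. Under (3), $K_N=\kappa$ for all $N<2n$. Hence removing a single scalar state from the heavy ball method destroys acceleration, however large $n$ is and however the remaining states are used. On the other hand, $K_n=\sqrt{\kappa_1}$ for many matrix bounds. In that case the gradient method with a constant *nonsymmetric* preconditioner is fully accelerated, and this remains true for nonquadratic functions. Theorem 2 complements these results by quantifying how far periodic coefficients can compensate for missing states.

The lower bound follows [14] in treating the Hessian as an uncertain gain. Using Hessian perturbations of rank two, we bound the derivative of the closed loop transfer matrix at both interpolation points of the gain margin problem. The number of states then enters through the rank of a Loewner-type matrix, a device from rational interpolation [1]. The matching method is a damped Hamiltonian iteration in the spirit of [10], except that decision variables may serve as momenta. Skew-symmetric terms are known to speed up linear diffusions with a given Hessian [5, 8], whereas here the Hessian is uncertain. The cross term in our Lyapunov function is of the kind used in hypocoercivity [16].

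## 2 Optimal convergence rate of first order methods with a given number of states

Let $\mathcal Q$ be the set of quadratic functions whose Hessian satisfies (6). Let $\mathcal F\supset\mathcal Q$ be the set of differentiable functions $f$ for which $f(x)-\frac12x^T\Delta_-x$ and $\frac12x^T\Delta_+x-f(x)$ are convex. We write $x^*$ for the minimizer of $f$, $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\operatorname{spr}$ for the spectral radius.

**Definition 1.** A *method with $N$ states* is a process $\mathcal I$ of the form (5) in which $A$, $B$, $C$ and $\xi_0$ may depend on $\Delta_\pm$ but not on $f$. Its *worst-case root-convergence factor* is
$$r(\mathcal I)=\sup_{f\in\mathcal Q}\ \limsup_{t\to\infty}\|x_t-x^*\|^{1/t}.\tag{8}$$
The infimum of $r(\mathcal I)$ over all methods with $N$ states is denoted by $\rho_N$.

Only one initial state is tested in (8), which strengthens the lower bounds. The upper bounds will hold for every initial state.

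An invertible linear change of the variable $x$ maps methods to methods and preserves $N$ and $r(\mathcal I)$. Therefore, in this section we assume without loss of generality that
$$\Delta_-=I,\qquad\Delta_+=\Lambda\triangleq\operatorname{diag}(\kappa_1,\dots,\kappa_n).\tag{9}$$
Write $A_\Delta=A+B\Delta C$. The first lemma translates convergence into robust stability and an interpolation condition.

**Lemma 1.** *Let $r(\mathcal I)<1$, and replace $(A,B,C)$ by a real minimal realization of its transfer matrix. Then for every $\Delta$ satisfying (6),*
$$\operatorname{spr}(A_\Delta)\le r(\mathcal I),\qquad -C(I-A_\Delta)^{-1}B=\Delta^{-1}.\tag{10}$$

*Proof:* Consider the original realization and fix $\Delta$. Let $x_t$ and $x_t^0$ be the iterates for the quadratic functions with Hessian $\Delta$ and minimizers $x^*$ and $0$, respectively. Then
$$x_t-x_t^0=-\sum_{k=0}^{t-1}CA_\Delta^kB\Delta x^* .$$
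For every $x^*$, the left-hand side tends to $x^*$ with root-convergence factor at most $r(\mathcal I)$. Hence $\limsup_k\|CA_\Delta^kB\|^{1/k}\le r(\mathcal I)$ and $-\sum_kCA_\Delta^kB=\Delta^{-1}$. It follows that
$$R_\Delta(z)\triangleq-C(zI-A_\Delta)^{-1}B$$
has no poles in $|z|>r(\mathcal I)$, and that $R_\Delta(1)=\Delta^{-1}$.

Now $R_\Delta=(I+G\Delta)^{-1}G$, where $G(z)=-C(zI-A)^{-1}B$. So $R_\Delta$ is unchanged when we pass to a minimal realization. Output feedback preserves controllability and observability, and every eigenvalue of a minimal realization is a pole of its transfer matrix [6]. This gives (10). $\Box$

The second relation in (10) shows that linear convergence requires $N\ge n$. We can now state the main result.

**Theorem 1.** *For all $N\ge n\ge1$ and all bounds (6),*
$$\frac1{32K_N}\le1-\rho_N\le\frac{14}{K_N}.\tag{11}$$
*There is a method with $N$ states whose root-convergence factor is at most $1-1/(32K_N)$ for every $f\in\mathcal F$ and every initial state. Furthermore, under the scalar bounds (3),*
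$$\rho_{\rm g}^{\,6}\le\rho_N\le\rho_{\rm g}\qquad\text{whenever } n\le N<2n.\tag{12}$$

The proof rests on two lemmas, which are proved in the Appendix. The first is a Schwarz lemma for real symmetric gain uncertainty. Its part (a) is the scalar gain margin bound of [7, 14]. Part (b) controls the whole derivative, including its skew-symmetric part, with a constant independent of $n$.

**Lemma 2.** *Let $Z(w)$ be an $n\times n$ matrix function which is analytic in $|w|<1$, is real for real $w$, and satisfies $Z(0)=I$. Suppose that*
$$\det\big(U^TZ(w)U+P\big)\ne0,\qquad|w|<1,\tag{13}$$
*for every real matrix $U$ of full column rank with one or two columns and every real symmetric $P\ge0$. Then*

*(a) $|u^TZ(w)u|\le\big(\frac{1+|w|}{1-|w|}\big)^2$ for every real unit vector $u$;*

*(b) $\|Z'(0)\|\le\sqrt{24}$.*

The second lemma provides the method. Let $\xi=(x,y)$ with $y\in\mathbf R^{N-n}$, and define
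$$F(\xi)=f(x)-f(x^*)+\tfrac12\|y\|^2,\qquad g_t=\nabla F(\xi_t)=(\nabla f(x_t),y_t),\qquad h=\frac1{4K_N}.$$
Superscripts will denote coordinates. For each $i\le N/2$, put $j=N+1-i$ and $\tau_i=\kappa_j/K_N$, and update the pair $(i,j)$ by
$$\begin{bmatrix}\xi^i_{t+1}\\ \xi^j_{t+1}\end{bmatrix}=\begin{bmatrix}\xi^i_{t}\\ \xi^j_{t}\end{bmatrix}-h\begin{bmatrix}2\tau_i&1\\-1&1\end{bmatrix}\begin{bmatrix}g^i_t\\ g^j_t\end{bmatrix}.\tag{14}$$
If $N$ is odd, update the middle coordinate $i=(N+1)/2$ by $\xi^i_{t+1}=\xi^i_t-2hg^i_t$. This is a method of the form (5) with $C=[\,I\ \ 0\,]$.

**Lemma 3.** *For every $f\in\mathcal F$ and every $\xi_0$, the method (14) satisfies*
$$\tfrac12\|x_t-x^*\|^2\le F(\xi_t)\le4\Big(1-\frac1{16K_N}\Big)^tF(\xi_0).\tag{15}$$

*Proof of Theorem 1:* By (15), the root-convergence factor of the method (14) is at most
$$\Big(1-\frac1{16K_N}\Big)^{1/2}\le1-\frac1{32K_N}.$$
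This proves the first inequality in (11) and the statement about $\mathcal F$. The gradient method gives $\rho_N\le\rho_{\rm g}$ in (12).

For the remaining inequalities, consider any method with $N$ states and $r(\mathcal I)<1$. Pass to the realization in Lemma 1, which has at most $N$ states. Fix $\rho\in(r(\mathcal I),1)$ and let $\sigma=(1+\rho)/(1-\rho)$. With $A_I$ and $R_I$ corresponding to $\Delta=I$, define
$$W=(\Lambda-I)^{1/2},\qquad Z(w)=I+WR_I(\rho/w)W .$$
According to (10), $Z$ is analytic in $|w|<1$, and
$$Z(0)=I,\qquad Z(\rho)=\Lambda .$$

We first verify (13). By congruence, it suffices to consider $U$ with orthonormal columns. Given $P\ge0$, the matrix
$$\Delta=I+WU(I+P)^{-1}U^TW$$
satisfies $I\le\Delta\le\Lambda$. For $z=\rho/w$ with $0<|w|<1$,
$$\frac{\det(zI-A_\Delta)}{\det(zI-A_I)}=\det\big(I+R_I(z)(\Delta-I)\big)=\frac{\det(U^TZ(w)U+P)}{\det(I+P)} .$$
The left-hand side is nonzero by (10). At $w=0$, condition (13) is obvious. Thus Lemma 2 applies to $Z$. Part (a), with $w=\rho$ and $u$ the first coordinate vector, yields
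$$\sqrt{\kappa_1}\le\sigma.\tag{16}$$

Condition (13) is preserved by real congruences and by automorphisms of the disk. Therefore Lemma 2 also applies to
$$\widetilde Z(w)=\Lambda^{-1/2}Z\Big(\frac{w+\rho}{1+\rho w}\Big)\Lambda^{-1/2}.$$
Introduce the matrices
$$E=(I-A_I)^{-1},\qquad\widetilde W=W\Lambda^{-1/2},\qquad X=-WCBW,\qquad Y=-\widetilde WCE^2B\widetilde W .$$
Differentiation gives $Z'(0)=X/\rho$ and $\widetilde Z'(0)=(1-\rho^2)Y/\rho$. Applying part (b) to both functions, we obtain
$$\|X\|\,\|Y\|\le\frac{24\rho^2}{1-\rho^2}.\tag{17}$$

Next we use the number of states. By (10), $-CEB=I$. Hence
$$\begin{bmatrix}X&\Omega\\ \Omega&Y\end{bmatrix}=-\begin{bmatrix}WC\\ \widetilde WCE\end{bmatrix}\begin{bmatrix}BW&EB\widetilde W\end{bmatrix},\tag{18}$$
where $\Omega=W\widetilde W=\operatorname{diag}(\omega_1,\dots,\omega_n)$ and $\omega_i=\kappa_i^{1/2}-\kappa_i^{-1/2}$. Note that $\omega_1\ge\dots\ge\omega_n\ge0$. The factorization shows that the matrix (18) has rank at most $N$.

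Let $i\le j\le n$ and $i+j=N+1$. In (18), select the first $i$ rows of the upper block row and the first $j$ rows of the lower one. Also select the first $j$ columns of the left block column and the first $i$ columns of the right one. The resulting submatrix is
$$\begin{bmatrix}\hat X&\Omega_i\\ \Omega_j&\hat Y\end{bmatrix},\qquad\Omega_k\triangleq\operatorname{diag}(\omega_1,\dots,\omega_k),$$
where $\hat X$ and $\hat Y$ are submatrices of $X$ and $Y$. It is square of size $N+1$, so it has a nonzero null vector $(a,b)\in\mathbf R^j\times\mathbf R^i$. This vector satisfies
$$\omega_i\|b\|\le\|X\|\,\|a\|,\qquad\omega_j\|a\|\le\|Y\|\,\|b\|.$$
If $\omega_i\omega_j>0$, then both $a$ and $b$ are nonzero. Multiplying the two inequalities and using (17) gives
$$\omega_i\omega_j\le\frac{24\rho^2}{1-\rho^2}=\frac{6(\sigma-1)^2}{\sigma}.\tag{19}$$
This inequality also holds when $\omega_i\omega_j=0$.

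Expanding the product and using (16), we have
$$\omega_i\omega_j\ge\sqrt{\kappa_i\kappa_j}-\sqrt{\kappa_i/\kappa_j}-\sqrt{\kappa_j/\kappa_i}\ge\sqrt{\kappa_i\kappa_j}-\sigma-1 .$$
Together with (19), this gives $\sqrt{\kappa_i\kappa_j}\le6(\sigma-1)+\sigma+1\le7\sigma$. For the pairs in (7) with $j>n$, inequality (16) directly gives $\sqrt{\kappa_i\kappa_j}\le\sigma$. Therefore
$$K_N\le7\sigma\le\frac{14}{1-\rho}.$$
Letting $\rho\downarrow r(\mathcal I)$ completes the proof of (11).

Finally, suppose that (3) holds and $N<2n$. Then (19) applies with $j=n$ and $i=N+1-n$, and
$$\omega_i\omega_j=\frac{(\kappa-1)^2}{\kappa}=\frac{4\rho_{\rm g}^2}{1-\rho_{\rm g}^2}.$$
By (19) and Bernoulli's inequality,
$$\rho^{-2}\le1+6(\rho_{\rm g}^{-2}-1)\le\rho_{\rm g}^{-12}.$$
Letting $\rho\downarrow r(\mathcal I)$ proves (12). $\Box$

For $N\ge2n$, inequality (16) and the heavy ball method give the exact value $\rho_N=(\sqrt{\kappa_1}-1)/(\sqrt{\kappa_1}+1)$, in agreement with [14].

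At the other extreme, $N=n$, the method (14) reads $x_{t+1}=x_t-D\nabla f(x_t)$ with a constant matrix $D$. Its lack of symmetry is essential. If $D$ is symmetric and $\operatorname{spr}(I-D\Delta_\pm)\le\rho<1$, then
$$(1-\rho)\Delta_-^{-1}\le D\le(1+\rho)\Delta_+^{-1},$$
and so $\rho\ge(\kappa_1-1)/(\kappa_1+1)$. In contrast, (14) replaces $\kappa_1$ by $K_n$, up to a constant factor.

For instance, $K_n=\sqrt{\kappa_1\kappa_n}$ whenever $\log\kappa_i$ is convex in $i$ for $1\le i\le n$. In particular, $K_n=\sqrt{\kappa_1}$ for every power law $\kappa_i=(n/i)^\gamma$, $\gamma>0$. The same value is obtained whenever $\operatorname{rank}(\Delta_+-\Delta_-)\le n/2$, as in $\ell_2$-regularized logistic regression with at most $n/2$ samples. In these cases, additional states can improve $1-\rho_N$ only by an absolute constant factor.

## 3 Convergence rate of periodic methods with fewer than $2n$ states

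We return to the scalar bounds (3). The gradient method can also be accelerated by cycling through $T$ Chebyshev step sizes [18]. Its worst-case factor $\rho$ then satisfies $\rho^{-T}=\cosh(T\ln(1/\rho^*))$. Since $\ln(1/\rho^*)\ge1/\sqrt\kappa$ and $\ln\cosh s\ge\frac13\min\{s^2,s\}$ for $s\ge0$, it follows that
$$1-\rho\ge\frac14\min\Big\{\frac1{\sqrt\kappa},\ \frac T\kappa\Big\}.\tag{20}$$
One might hope to do better by combining a short period with a partial momentum. To examine this, consider the methods
$$\xi_{t+1}=A_t\xi_t+B_t\nabla f(C_t\xi_t)\tag{21}$$
with real $T$-periodic coefficients. The dimension of $\xi_t$ may vary within the period, and $N$ denotes the dimension of $\xi_0$. Thus (21) includes methods which use unlimited memory but compress it to $N$ numbers once every $T$ steps.

**Assumption 1.** There are $T$-periodic matrices $J_t$ such that $A_tJ_t=J_{t+1}$ and $C_tJ_t=I_n$.

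The assumption makes $\xi_t=J_tx^*$ a solution of (21) which stays at the minimizer. For a quadratic function, the deviation from this solution is multiplied in each period by
$$\Phi(\Delta)=(A_{T-1}+B_{T-1}\Delta C_{T-1})\cdots(A_0+B_0\Delta C_0).$$
As in [14], we measure the rate by the root-convergence factor of the state, maximized over initial states. Its worst-case value is $\rho=\sup_{mI\le\Delta\le LI}\operatorname{spr}(\Phi(\Delta))^{1/T}$.

**Theorem 2.** *Let Assumption 1 hold, let $N<2n$, and put $\theta=(2n-N)/N$. Then*
$$1-\rho\le\min\Big\{\frac2{\sqrt\kappa},\ \frac{1920}{\theta^2}\,\frac T\kappa\Big\}.\tag{22}$$

Comparison with (20) shows that for $N\le(2-\eta)n$, Chebyshev step sizes without any momentum are optimal up to a factor depending only on $\eta$. The proof uses the next lemma, which is established in the Appendix by a phase count similar to that in Mikhailov's stability criterion.

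**Lemma 4.** *Let $M(\lambda)$ be a real $N\times N$ matrix polynomial of degree at most $T$ with $\dim\ker(M(0)-I)\ge n>N/2$. Suppose that $\operatorname{spr}M(\lambda)\le1-\delta$ for all $\lambda\in[m,L]$, where $0<\delta\le1$. Then, with $\theta=(2n-N)/N$,*
$$1-\delta\ge(\rho^*)^T,\qquad\delta\le\frac{960\,T^2}{\theta^2\kappa}.\tag{23}$$

*Proof of Theorem 2:* We may assume $\rho<1$. By Assumption 1, $\Phi(0)J_0=J_0$ and $J_0$ has rank $n$. Hence Lemma 4 applies to $M(\lambda)=\Phi(\lambda I)$ with $\delta=1-\rho^T$. The first inequality in (23) gives $1-\rho\le1-\rho^*\le2/\sqrt\kappa$.

If $\delta\le\frac12$, then $T(1-\rho)\le-\ln(1-\delta)\le2\delta$, and (22) follows from the second inequality in (23). If $\delta>\frac12$, that inequality gives $\sqrt\kappa<\sqrt{1920}\,T/\theta$. Since $\theta\le1$, we obtain
$$1-\rho\le\frac{2\sqrt\kappa}{\kappa}\le\frac{1920\,T}{\theta^2\kappa}.\qquad\Box$$

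## 4 Conclusions

The number of states of a linear fixed-parameter method determines its best worst-case rate, up to absolute constants, through the pairing formula (7). The lower bound uses only quadratic functions, while the matching method converges globally on all smooth strongly convex functions with the same bounds. Under scalar bounds, the heavy ball method has exactly the minimal number of states compatible with acceleration. Under matrix bounds, the decision variables may already contain enough well conditioned directions to carry the momentum.

Our count of states does not include the storage of the constant coefficients. The method (14) is written in a basis which diagonalizes $\Delta_-$ and $\Delta_+$, and in that basis it needs $O(N)$ operations per step besides the gradient. We do not claim that the numerical constants are sharp, and we do not know whether the factor $\theta^{-2}$ in (22) is needed when $T>1$.

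## Appendix A: Proof of Lemma 2

Let $\mathcal A$ be the set of analytic functions $\phi$ on the unit disk which satisfy $\phi(0)=1$ and take no value in $(-\infty,0]$. For $\phi\in\mathcal A$, the principal square root $\sqrt\phi$ has positive real part. Hence
$$s=\frac{\sqrt\phi-1}{\sqrt\phi+1}=bw+cw^2+\cdots$$
maps the disk into itself. The Schwarz lemma gives $|s(w)|\le|w|$. The Schwarz–Pick lemma, applied to $s(w)/w$, gives $|c|\le1-|b|^2$. Moreover,
$$\phi=\Big(\frac{1+s}{1-s}\Big)^2=1+4bw+(8b^2+4c)w^2+\cdots.\tag{24}$$
Condition (13) with $U=u$ says that $u^TZu\in\mathcal A$ for every real unit vector $u$. Thus (24) proves (a). It also proves (b) when $n=1$.

Let $n\ge2$. Choose a real plane containing a pair of left and right singular vectors for the largest singular value of $Z'(0)$. If the columns of $U$ form an orthonormal basis of this plane, then $\|U^TZ'(0)U\|=\|Z'(0)\|$. Choose the basis so that the symmetric part of this matrix is diagonal:
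$$U^TZ'(0)U=\begin{bmatrix}4b_1&k\\-k&4b_2\end{bmatrix},\qquad|b_1|\le|b_2|.$$

Let $z_{ij}(w)$ be the entries of $U^TZ(w)U$. We know that $z_{11},z_{22}\in\mathcal A$. In particular, the Schur complement
$$\psi=z_{22}-z_{12}z_{21}/z_{11}$$
is analytic. Condition (13) with $P=\operatorname{diag}(0,p)$ reads $z_{11}(\psi+p)\ne0$ for all $p\ge0$. Therefore $\psi\in\mathcal A$.

Since $U^TZ(0)U=I$, we have $\psi-z_{22}=k^2w^2+O(w^3)$. So $\psi$ and $z_{22}$ have the same parameter $b=b_2$ in (24), and their coefficients of $w^2$ differ by at most $8(1-b_2^2)$. This shows that $k^2\le8(1-b_2^2)$. By the Cauchy–Schwarz inequality,
$$\|Z'(0)\|\le4|b_2|+|k|\le4|b_2|+\sqrt8\sqrt{1-b_2^2}\le\sqrt{24}.\qquad\Box$$

## Appendix B: Proof of Lemma 3

Translate the minimizer of $F$ to the origin. Write $K=K_N$ and $\varepsilon=h/4=1/(16K)$.

For each pair $(i,j)$ we have $1\le\kappa_j\le\kappa_i$ and $\kappa_i\kappa_j\le K^2$. Hence
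$$1/K\le\tau_i\le1,\qquad\kappa_i\le K/\tau_i,\qquad\kappa_j=K\tau_i .$$
If there is a middle coordinate, its condition number is at most $K$. Let $\Gamma$ be the diagonal matrix with entries $K/\tau_i$ and $K\tau_i$ in positions $i$ and $j$, and with $K$ in the middle position. Then $F-\frac12\|\xi\|^2$ and $\frac12\xi^T\Gamma\xi-F$ are convex.

We omit the time index and use a prime for values at the next iterate. The standard inequalities for smooth and strongly convex functions [11, Section 2.1] give
$$F'-F\le g'^T(\xi'-\xi)-\tfrac12(g'-g)^T\Gamma^{-1}(g'-g),\qquad F\le g^T\xi-\tfrac12\|\xi\|^2,\tag{25}$$
$$F\ge\tfrac12\|\xi\|^2,\qquad F\ge\tfrac12g^T\Gamma^{-1}g.\tag{26}$$

For a given pair, write $\tau=\tau_i$, $(q,p)=(\xi^i,\xi^j)$ and $(u,v)=(g^i,g^j)$. Then (14) becomes
$$q'-q=-h(2\tau u+v),\qquad p'-p=h(u-v).\tag{27}$$
Introduce the scaled derivatives $a=u\sqrt{\tau/K}$ and $b=v/\sqrt{\tau K}$. They are the corresponding coordinates of $\Gamma^{-1/2}g$, and
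$$h\tau u^2=\tfrac14a^2,\qquad huv=\tfrac14ab,\qquad hv^2=\tfrac\tau4b^2 .$$
Define
$$\Psi=\frac{(q-p)^2}{8(1+2\tau)}-\frac{p^2}8,\qquad V=F+\sum_{\rm pairs}\Big(\tfrac14ab+\Psi\Big).$$
We have
$$-\tfrac18p^2\le\Psi\le\tfrac18(q^2-2qp)\le\tfrac38q^2+\tfrac1{16}p^2.\tag{28}$$
By (26), $|\sum\frac14ab|\le\frac14F$ and $-\frac14F\le\sum\Psi\le\frac34F$. Hence $\frac12F\le V\le2F$. To prove (15), it therefore suffices to show that $V'\le(1-\varepsilon)V$.

Put $c=a'-a$ and $d=b'-b$. By (25),
$$V'-(1-\varepsilon)V\le E_0+\sum_{\rm pairs}(E_1+E_2),$$
where $E_0$ is the contribution of the middle coordinate, if any, and
$$\begin{aligned}E_1&=u'(q'-q)+v'(p'-p)-\tfrac12(c^2+d^2)+\tfrac14(a'b'-ab),\\ E_2&=\Psi'-\Psi+\varepsilon\big(qu+pv-\tfrac12(q^2+p^2)+\tfrac14ab+\Psi\big).\end{aligned}$$

Substituting (27) into $E_1$ gives
$$E_1=-\tfrac12a^2-\tfrac\tau4b^2-\tfrac12ac+\big(\tfrac12a-\tfrac\tau4b\big)d+\tfrac14cd-\tfrac12(c^2+d^2).$$
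The sum of the last two terms is at most $-\frac38(c^2+d^2)$. Maximizing over $c$ and $d$ and using $\tau\le1$, we obtain
$$E_1\le-\tfrac12a^2-\tfrac\tau4b^2+\tfrac23\Big(\tfrac14a^2+\big(\tfrac12a-\tfrac\tau4b\big)^2\Big)\le-\tfrac16a^2-\tfrac\tau6ab-\tfrac{5\tau}{24}b^2.\tag{29}$$

Since $\Psi$ is quadratic, its increment equals the inner product of the step with its gradient at the midpoint. With (27), this gives
$$\Psi'-\Psi=\tfrac\varepsilon2\big((p+p')v-(q+q')u\big)=\varepsilon\big(pv-qu+\tfrac14a^2+\tfrac14ab-\tfrac\tau8b^2\big).$$
Using (28), the inequality $2pv-\frac7{16}p^2\le\frac{16}7v^2$ and the identity $16\varepsilon v^2=\tau b^2$, we find
$$E_2\le\varepsilon\big(\tfrac14a^2+\tfrac12ab+2pv-\tfrac7{16}p^2\big)\le\tfrac\varepsilon4a^2+\tfrac\varepsilon2ab+\tfrac\tau7b^2.\tag{30}$$

Because $\varepsilon\le\tau/16\le1/16$, we have $\frac16-\frac\varepsilon4\ge\frac17$ and $|\frac\varepsilon2-\frac\tau6|\le\frac\tau6$. Adding (29) and (30) yields
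$$E_1+E_2\le-\tfrac17a^2+\tfrac\tau6|ab|-\tfrac{11\tau}{168}b^2\le\Big(\tfrac{7\tau}{144}-\tfrac{11}{168}\Big)\tau b^2\le0 .$$

For the middle coordinate $q$ with derivative $u$, put $a=u/\sqrt K$ and $c=a'-a$. Then
$$E_0=-2hu'u-\tfrac12c^2+\varepsilon\big(qu-\tfrac12q^2\big)\le-\tfrac12(a^2+ac+c^2)+\tfrac1{32}a^2\le0 .$$
Thus $V'\le(1-\varepsilon)V$. $\Box$

## Appendix C: Proof of Lemma 4

Define $G(\lambda)\ge0$ for complex $\lambda$ by
$$\cosh G(\lambda)=\frac{|\lambda-m|+|\lambda-L|}{L-m}.$$
Bernstein's lemma [13, Section 5.5] states that every polynomial $\phi$ of degree at most $d$ satisfies $|\phi(\lambda)|\le e^{dG(\lambda)}\max_{[m,L]}|\phi|$. Apply it to $\operatorname{tr}M(\lambda)^l$ and use the identity $\operatorname{spr}M=\limsup_l|\operatorname{tr}M^l|^{1/l}$. This gives
$$\operatorname{spr}M(\lambda)\le(1-\delta)e^{TG(\lambda)}.\tag{31}$$
Since $M(0)$ has the eigenvalue $1$ and $e^{-G(0)}=\rho^*$, the first inequality in (23) follows.

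Now put
$$R=\frac L{20T^2},\qquad\beta=\sqrt{\frac{3m}{R\delta}}=\sqrt{\frac{60T^2}{\kappa\delta}}.$$
The second inequality in (23) is equivalent to $\theta\le4\beta$. As $\theta\le1$, we may assume that $\beta\le\frac14$. Then $m<R<L$. Let
$$k=\frac3{\beta R},\qquad\gamma=-\ln(1-\beta).$$
Note that $km=\beta\delta$, that $\gamma\le1.16\beta$, and that $|\log(1+s)|\le\gamma$ for $|s|\le\beta$.

For $|\lambda|\le R$ we have
$$G(\lambda)^2\le2(\cosh G(\lambda)-1)\le\frac{4(R+m)}{L-m}\le\frac8{19T^2}<\Big(\frac{\ln2}T\Big)^2 .$$
By (31), the eigenvalues $s_1(\lambda),\dots,s_N(\lambda)$ of $I-M(\lambda)$ therefore satisfy $|s_l(\lambda)|<3$ in this disk. Consider the polynomial
$$\chi(\lambda)=\det\big((1+\mathrm ik\lambda)I-M(\lambda)\big)=\prod_{l=1}^N\big(\mathrm ik\lambda+s_l(\lambda)\big).\tag{32}$$
We estimate the increment $\Theta$ of $\arg\chi(\lambda)$ along $[m,R]$ from below and from above.

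For $\lambda\in[m,R]$, every factor in (32) has real part at least $\delta$. Hence $\chi(\lambda)\ne0$, and the sum of the principal arguments of the factors is a continuous branch of $\arg\chi$. At $\lambda=R$ we have $|s_l|/(kR)\le\beta$, so this sum is at least $N(\pi/2-\gamma)$. At $\lambda=m$, the arguments of the $s_l$ add up to zero, because $M(m)$ is real. Also $km/|s_l|\le\beta$ there, so the sum is at most $N\gamma$. Thus
$$\Theta\ge N\pi/2-2N\gamma.\tag{33}$$

In the annulus $\beta R<|\lambda|\le R$, write $\chi(\lambda)=(\mathrm ik\lambda)^Ne^{\ell(\lambda)}$, where
$$\ell(\lambda)=\operatorname{tr}\log\Big(I+\frac{I-M(\lambda)}{\mathrm ik\lambda}\Big).$$
The power series of the logarithm converges there, so $\ell$ is analytic and single valued. Moreover, $|\ell|\le N\gamma$ on $|\lambda|=R$. By the argument principle, $\chi$ has exactly $N$ zeros in $|\lambda|\le R$, and all of them lie in $|\lambda|\le\beta R$. At least $n$ of them are at the origin, because the matrix in (32) has a kernel of dimension at least $n$ at $\lambda=0$. Consequently,
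$$\chi(\lambda)=(\mathrm ik)^N\lambda^ne^{H(\lambda)}\prod_{l=1}^{N-n}(\lambda-\lambda_l),\qquad|\lambda_l|\le\beta R,$$
with $H$ analytic in $|\lambda|\le R$.

After adding a multiple of $2\pi\mathrm i$ to $H$, we have $H=\ell-\sum_l\log(1-\lambda_l/\lambda)$ on $|\lambda|=R$. The maximum principle then gives $|H|\le(2N-n)\gamma\le\frac32N\gamma$ throughout the disk. Along $[m,R]$, the argument of $\lambda^n$ is constant, and the argument of each factor $\lambda-\lambda_l$ changes by less than $\pi$. Hence
$$\Theta\le(N-n)\pi+3N\gamma.\tag{34}$$

Combining (33) and (34) gives $\theta\pi/2\le5\gamma\le5.8\beta$. Therefore $\theta\le4\beta$. $\Box$
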